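# Popov's Method for Pseudomonotone Equilibrium Problems without Weak Continuity: Finite-Dimensional Cluster Sets Are Points or Flat Tori

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak convergence theorems for extragradient methods on pseudomonotone equilibrium problems usually assume that the bifunction is weakly upper semicontinuous in its first argument. We assume only upper semicontinuity in norm, for solvable problems that are convex and subdifferentiable in the second argument. Our main theorem covers the inertial Popov subgradient extragradient method under a Lipschitz-type condition, and every sequence that obeys the same basic estimate. If the weak cluster set is finite-dimensional, then either the iterates converge weakly, or they are weakly asymptotic, after a change of time, to an orbit of a linear rotation group about a solution. Conversely, the closure of every such orbit is the weak cluster set of the method, with constant stepsize, for some Lipschitz pseudomonotone variational inequality. Hence the weak continuity hypothesis cannot simply be dropped. In $\mathbb R^d$ the restriction on the cluster set is vacuous. There, for locally bounded subgradients, we obtain a necessary and sufficient local condition for global convergence of the projected subgradient method. Infinite-dimensional cluster sets are not classified.

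**Keywords:** pseudomonotone equilibrium problem; Popov's method; inertial method; weak cluster set; rigidity; variational inequality

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathbb E$, and $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishes on the diagonal of $C$. The *equilibrium problem* [1,2] asks for

$$p\in C\quad\text{such that}\quad f(p,y)\ge 0,\quad\forall\,y\in C. \tag{1}$$

Its solution set is denoted by $S$. The choice $f(u,v)=\langle G(u),v-u\rangle$ gives a variational inequality.

The methods of Korpelevich [3] and Popov [4] were carried over to (1) in [5] and [6], respectively. Liu and Kong [7] moved one of the two subproblems of Popov's method to a half-space. Rehman et al. [8] added inertia and a shorter second step.

The weak convergence analysis in [8] assumes that $f(\cdot,v)$ is weakly sequentially upper semicontinuous. Section 4 of [8] removes this hypothesis for monotone operators, but keeps it for pseudomonotone ones. Related conditions on weakly convergent sequences appear in [9,10]. In finite dimensions, the subgradient method needs a different extra hypothesis, the cutting plane property [11,12]. These arguments do not say what the iterates can do when the extra hypotheses fail.

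For monotone evolution equations, Dafermos and Slemrod [13] showed that a precompact orbit approaches an isometric motion. Their proof uses the contraction of distances between orbits, which pseudomonotonicity does not provide. Convergence proofs for pseudomonotone problems typically use only the Minty inequality $f(y,p)\le0$ for $p\in S$; see [14] for recent work under that condition. This inequality alone allows the limit set of any Lipschitz flow on a sphere (Example 1).

In this paper we show that pseudomonotonicity is much more rigid. Under Assumption 1 below, which involves no weak continuity in the first argument, we prove three results.

1. If the weak cluster set of an admissible sequence (Definition 2) is finite-dimensional and is not a point, then
$$x_n-c-e^{-t_nB}a\rightharpoonup0,$$
where $c\in S$ and $B$ is a skew-symmetric *linear* operator. The bifunction then contains a planar rotation about $c$, which we call a vortex (Theorem 1).
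2. Every finite-dimensional orbit closure of this kind occurs for a Lipschitz pseudomonotone operator, with any prescribed stepsizes bounded above and away from zero (Theorem 2).
3. In $\mathbb R^d$, if the subgradients are locally bounded, the projected subgradient method always converges to a solution if and only if there is no vortex (Corollary 3).

The first result can be viewed as a Dafermos–Slemrod theorem that uses only the signs of $f$. Its proof produces a solution in the relative interior of a convex hull of cluster points. A time-reversed differential inclusion then shows that there is no dissipation near this solution, and projective geometry supplies $B$. This last step is closely related to the description of pseudoaffine maps by Bianchi, Hadjisavvas and Schaible [15].

Section 2 collects the tools. Section 3 contains the algorithm and the main theorem. Section 4 treats variational inequalities and the subgradient method, and Section 5 gives the examples.

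## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $\partial_2f(u,v)$ for the subdifferential of $f(u,\cdot)$ at $v$. A set is *finite-dimensional* if its affine hull is.

**Definition 1.** The bifunction $f$

(i) is *pseudomonotone* on $C$ if $f(u,v)\ge0$ implies $f(v,u)\le0$, for all $u,v\in C$;

(ii) satisfies the *Lipschitz-type condition* with constants $c_1,c_2>0$ if
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2,\quad\forall\,u,v,w\in\mathbb E;$$

(iii) has the *cutting plane property* if $p\in S$, $y\in C$ and $f(y,p)=0$ imply $y\in S$.

**Assumption 1.** The following conditions hold in Sections 2–4.

- (a) $f(v,v)=0$ for $v\in C$, $f$ is pseudomonotone on $C$, and $S\neq\emptyset$.
- (b) For each $v\in C$, the function $f(\cdot,v)$ is upper semicontinuous on $C$ in the norm topology.
- (c) For each $u$, the function $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

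By (c), $f(u,\cdot)$ is continuous and weakly lower semicontinuous. Convexity also gives, for $0<t<1$,

$$f\big(x,(1-t)z+tw\big)\ge0\ \text{ and }\ f(x,z)\le0\quad\Longrightarrow\quad f(x,w)\ge0. \tag{2}$$

**Definition 2.** A sequence $\{x_n\}\subset\mathbb E$ is *admissible* if there are $v_n\in C$ and $\alpha_n,\varepsilon_n\ge0$ such that

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\alpha_nf(v_n,y)+\varepsilon_n,\quad\forall\,y\in C, \tag{3}$$

$$\sum_n\big(\varepsilon_n+\|x_{n+1}-x_n\|^2+\|x_n-v_n\|^2\big)<\infty. \tag{4}$$

Its set of weak cluster points is denoted by $\Omega$.

**Definition 3.** A *vortex* of $f$ consists of a solution $c$, a two-dimensional subspace $\Pi$, a rotation $J$ of $\Pi$ through a right angle, and a radius $r_0>0$, with the following property. For every $k\in\Pi$ with $0<\|k\|\le r_0$, we have $c+k\in C$, and there is $\rho(k)>0$ such that

$$f(c+k,w)\ge\rho(k)\langle Jk,w-c\rangle,\quad\forall\,w\in C. \tag{5}$$

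Taking $w\in S$ in (5) shows that $S\subset c+\Pi^\perp$. Taking $w=c$ gives $f(c+k,c)=0$. A vortex therefore violates the cutting plane property arbitrarily close to $c$.

We use three classical results.

**Lemma 1** ([2])**.** *Let $X$ be nonempty, compact, convex and finite-dimensional. Let $F:X\times X\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in its first argument and be convex in its second. Then $F(x,\cdot)\ge0$ for some $x\in X$.*

**Lemma 2** ([16], Chapter 2)**.** *Let $A$ be a bounded set-valued map on a closed ball $U$ of a Euclidean space, with closed graph and nonempty convex values. From every interior point of $U$ there starts a Lipschitz curve with $k'(t)\in A(k(t))$ almost everywhere. It can be continued for as long as it stays in the interior.*

**Lemma 3** ([17], Chapter II)**.** *Let $W$ be a real vector space with $3\le\dim W<\infty$. A bijection of its one-dimensional subspaces that preserves coplanarity of triples in both directions is induced by an invertible linear map.*

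The remaining lemmas of this section are elementary.

**Lemma 4.** *Let $D\subset C$ be convex and $x\in D$. If $f(y,x)\le0$ for all $y\in D$, then $f(x,y)\ge0$ for all $y\in D$.*

**Proof.** Put $y_t=(1-t)x+ty$. Then (2) gives $f(y_t,y)\ge0$. Let $t\downarrow0$ and use Assumption 1(b). □

**Lemma 5.** *Let $\{x_n\}$ be admissible and let $p,p'\in S$. Then $\|x_n-p\|$ and $\langle x_n,p'-p\rangle$ converge. The set $\Omega$ is a nonempty weakly compact subset of $C$, and it is also the weak cluster set of $\{v_n\}$. Moreover, there is a summable sequence $e_n\ge0$ such that*

$$y\in C,\ f(y,v_n)\ge0\quad\Longrightarrow\quad\langle x_n-x_{n+1},y-p\rangle\le e_n. \tag{6}$$

**Proof.** Put $2e_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2+\varepsilon_n$. Since $f(v_n,p)\le0$, inequality (3) gives $e_n\ge0$. Hence $\sum e_n<\infty$ and $\|x_n-p\|$ converges. Subtracting the squared distances to $p$ and $p'$ gives the second limit.

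The assertions about $\Omega$ follow from boundedness and (4). Finally, if $f(y,v_n)\ge0$, then $f(v_n,y)\le0$, and expanding (3) about $p$ gives (6). □

**Lemma 6.** *Let $U$ be a ball centred at $0$ in a Euclidean space $W\ne\{0\}$. Suppose that $g:U\setminus\{0\}\to W\setminus\{0\}$ satisfies*
$$\langle g(k),l\rangle\ge0\ \Longrightarrow\ \langle g(l),k\rangle\le0.$$
*Then $g(k)=\rho(k)Bk$, where $\rho>0$ and $B$ is an invertible skew-symmetric operator.*

**Proof.** Fix $l$. Every $k$ satisfies $\langle g(k),l\rangle\ge0$ or $\langle g(k),-l\rangle\ge0$. Hence the half-spaces $\langle g(l),\cdot\rangle\le0$ and $\langle g(-l),\cdot\rangle\le0$ cover $W$. So $g(-l)$ is a negative multiple of $g(l)$, and it follows that

$$\operatorname{sign}\langle g(k),l\rangle=-\operatorname{sign}\langle g(l),k\rangle. \tag{7}$$

In particular $g(k)\perp k$, so $\dim W\ge2$. Also, the line $\mathbb Rg(k)$ depends only on $\mathbb Rk$. We check the hypotheses of Lemma 3 for this map of lines, scaling vectors into $U$ when needed.

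*Surjectivity.* Let $k_1,\dots,k_{d-1}$ span a hyperplane $H$, where $d=\dim W$. Choose $l\ne0$ orthogonal to every $g(k_i)$. By (7), $g(l)^\perp=H$.

*Injectivity.* Suppose that $k,k'$ are independent and $g(k)^\perp=g(k')^\perp=H$. Choose $l\notin H$ and a nonzero $k''\in\operatorname{span}(k,k')$ orthogonal to $g(l)$. By (7), $g(k'')$ is orthogonal to $H$ and to $l$. This is impossible.

*Coplanarity.* By surjectivity, $k,k',k''$ satisfy $k''\in\operatorname{span}(k,k')$ exactly when every $g(l)$ orthogonal to $k,k'$ is orthogonal to $k''$. By (7), this is equivalent to $g(k'')\in\operatorname{span}(g(k),g(k'))$.

If $d\ge3$, Lemma 3 gives $g(k)=\rho(k)Bk$ with $B$ invertible and $\rho(k)\neq0$. If $d=2$, this holds with $B$ a rotation through a right angle. Since $Bk\perp k$, the operator $B$ is skew-symmetric.

By (7), $\rho(k)\rho(l)>0$ whenever $\langle Bk,l\rangle\ne0$. Any two nonzero vectors $k,k'$ admit a common such $l$, so $\rho$ has constant sign. Replace $B$ by $-B$ if necessary. □

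## 3. The Algorithm and Its Asymptotic Analysis

We consider the iteration of [8] with arbitrary stepsizes in $(0,\sigma]$. The particular stepsize formula of [8] plays no role here.

> **Algorithm 1** (Inertial Popov subgradient extragradient method)
>
> **Initialization:** Take $u_{-1},u_0\in\mathbb E$, $v_{-1}\in C$, $\mu\in(0,1]$, stepsizes $\lambda_n\in(0,\sigma]$, and a nondecreasing sequence $0\le\theta_n\le\theta<\frac13$.
>
> **Step 1:** Put $w_n=u_n+\theta_n(u_n-u_{n-1})$ and
> $$v_n=\arg\min_{y\in C}\{\lambda_nf(v_{n-1},y)+\tfrac12\|w_n-y\|^2\}.$$
>
> **Step 2:** Take $\omega_n\in\partial_2f(v_{n-1},v_n)$ with $w_n-\lambda_n\omega_n-v_n\in N_C(v_n)$. Define
> $$E_n=\{z\in\mathbb E:\langle w_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\}\supset C.$$
>
> **Step 3:** Put
> $$u_{n+1}=\arg\min_{y\in E_n}\{\mu\lambda_nf(v_n,y)+\tfrac12\|w_n-y\|^2\}.$$

The vector $\omega_n$ exists by the optimality condition of Step 1. Our conditions on the parameters are

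$$\sigma\big(2c_2+4c_1(1+\theta)\big)<1,\qquad\mu\big((1-\theta)^2+4c_1\sigma\theta(1+\theta)\big)\le1-3\theta. \tag{8}$$

They follow from those of [8], and they also allow $\theta=0$, $\mu=1$.

To absorb the inertial term, put $\kappa_n=\theta_n+\theta_n\theta_{n+1}+\cdots\le\frac12$ and $x_n=u_n+\kappa_n(u_n-u_{n-1})$. Since $\kappa_n=\theta_n(1+\kappa_{n+1})$, we have

$$x_{n+1}-x_n=(1+\kappa_{n+1})(u_{n+1}-w_n). \tag{9}$$

The energy estimate in the next proof follows [8,18].

**Lemma 7.** *Suppose that the Lipschitz-type condition and (8) hold. Then $\{x_n\}$ is admissible with $\alpha_n=2(1+\kappa_{n+1})\mu\lambda_n$. The sequences $u_n,v_n,w_n$ differ from $x_n$ by terms tending to zero in norm.*

**Proof.** Write
$$a_n=\|w_n-v_n\|,\quad b_n=\|u_{n+1}-v_n\|,\quad s_n=\|u_{n+1}-w_n\|,\quad D_n=\|u_n-u_{n-1}\|.$$
Because $u_{n+1}\in E_n$,
$$\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big)\ge\langle w_n-v_n,u_{n+1}-v_n\rangle.$$
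The Lipschitz-type condition then gives $-\lambda_nf(v_n,u_{n+1})\le\eta_n$, where
$$\eta_n=-\langle w_n-v_n,u_{n+1}-v_n\rangle+\sigma c_1\|v_n-v_{n-1}\|^2+\sigma c_2b_n^2.$$
Combining this with the optimality condition of Step 3, we obtain

$$\langle w_n-u_{n+1},y-u_{n+1}\rangle\le\mu\lambda_nf(v_n,y)+\mu\eta_n,\quad\forall\,y\in C. \tag{10}$$

Take $y=p\in S$ and put $\varphi_n=\|u_n-p\|^2$. Expanding the inner products yields
$$\varphi_{n+1}\le\|w_n-p\|^2-(1-\mu)s_n^2-\mu a_n^2-\mu(1-2c_2\sigma)b_n^2+2\mu c_1\sigma\|v_n-v_{n-1}\|^2.$$
We also have
$$\begin{aligned}
\|w_n-p\|^2&\le(1+\theta_n)\varphi_n-\theta_n\varphi_{n-1}+\theta(1+\theta)D_n^2,\\
\|v_n-v_{n-1}\|^2&\le2a_n^2+2(1+\theta)(b_{n-1}^2+\theta D_n^2),\\
s_n^2&\ge(1-\theta)(D_{n+1}^2-\theta D_n^2).
\end{aligned}$$

Define
$$\beta=\theta(1+\theta)(1+4c_1\mu\sigma)+(1-\mu)\theta(1-\theta),$$
$$\Psi_n=\varphi_n-\theta_n\varphi_{n-1}+\beta D_n^2+4c_1\mu\sigma(1+\theta)b_{n-1}^2.$$
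The second condition in (8) says that $\beta\le(1-\mu)(1-\theta)$. Since $\theta_{n+1}\ge\theta_n$, we get
$$\Psi_{n+1}\le\Psi_n-\mu\big(1-2c_2\sigma-4c_1\sigma(1+\theta)\big)(a_n^2+b_n^2).$$

Thus $\varphi_n\le\theta\varphi_{n-1}+\Psi_0$. So $\varphi_n$ is bounded, $\Psi_n$ is bounded below, and $a_n,b_n$ are square-summable. The same is true of $s_n\le a_n+b_n$, and of $D_n$ because $D_{n+1}\le s_n+\theta D_n$. It follows that $\sum|\eta_n|<\infty$.

Now (9) and (10) give (3) with $\varepsilon_n=3|\eta_n|+\|u_{n+1}-x_{n+1}\|^2$. Condition (4) and the last assertion follow from the summability just proved. □

In the rest of this section, $\{x_n\}$ is any admissible sequence.

**Lemma 8.** *Suppose that $\Omega$ is not a point. Let $p\in S$ and $y\in C$. If $\langle\cdot,y-p\rangle$ has a unique maximizer $z$ on $\Omega$, then $f(y,z)\le0$.*

**Proof.** Put $\ell_n=\langle x_n,y-p\rangle$ and $h=\langle z,y-p\rangle$. Then $\liminf\ell_n<\limsup\ell_n=h$.

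Suppose that $f(y,z)>0$. For all small $\delta>0$ and all large $n$, the inequality $\ell_n\ge h-2\delta$ implies $f(y,v_n)>0$. Otherwise, some subsequence would satisfy $\ell_n\to h$ and $f(y,v_n)\le0$. Along it $v_n\rightharpoonup z$, contradicting the weak lower semicontinuity of $f(y,\cdot)$.

Choose a large $N$ with $\ell_N\ge h-\delta$ and $\sum_{n\ge N}e_n\le\delta$. By (6) and induction, $\ell_{n+1}\ge\ell_n-e_n$ and $\ell_n\ge h-2\delta$ for all $n\ge N$. Since $\delta$ is arbitrarily small, $\liminf\ell_n=h$, a contradiction. □

**Lemma 9.** *Suppose that $\Omega$ is finite-dimensional and is not a point. Then there are a compact set $M\subset\Omega$, a point $c\in S$ and a finite-dimensional subspace $W\neq\{0\}$ with the following properties, where $K=\operatorname{conv}M$.*

*(i) $K$ is a neighbourhood of $c$ in $c+W$, and $c$ is the only solution of the equilibrium problem on $K$.*

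*(ii) Every point of $M$ is a farthest point of $\Omega$ from $c$.*

*(iii) If $y\in C$ and $z$ maximizes $\langle\cdot,y-c\rangle$ on $K$, then $f(y,z)\le0$.*

**Proof.** Fix $p\in S$ and translate so that $p=0$. The set $\Omega$ is compact in norm. Let $M_0$ be the set of its points of largest norm.

Call a nonempty compact set $M\subset M_0$ *stable* if, for each $y\in C$, some point $z\in M$ nearest to $y$ satisfies $f(z,y)\ge0$. Every nearest point $z$ then has this property. Indeed, $z$ is the unique nearest point to $(z+y)/2$, and (2) applies. Since $M$ lies on a sphere about $0$, its nearest points to $y$ are the maximizers of $\langle\cdot,y\rangle$.

*Step 1: $M_0$ is stable.* Fix $y\in C$ and $t\in(0,1)$. Let $z_t$ maximize
$$Q_t(z)=(1-t)\|z\|^2+2t\langle z,y\rangle$$
on $\Omega$, and put $y_t=(1-t)z_t+ty$. The identity
$$Q_t(z)-Q_t(z_t)=2\langle y_t,z-z_t\rangle+(1-t)\|z-z_t\|^2$$
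shows that $z_t$ is the unique maximizer of $\langle\cdot,y_t\rangle$ on $\Omega$. Lemma 8 gives $f(y_t,z_t)\le0$, and then (2) gives $f(y_t,y)\ge0$.

Let $z$ be a limit point of $z_t$ as $t\downarrow0$. Then $z\in M_0$, and $f(z,y)\ge0$ by Assumption 1(b). For $z'\in M_0$, the inequalities $Q_t(z_t)\ge Q_t(z')$ and $\|z_t\|\le\|z'\|$ imply $\langle z_t,y\rangle\ge\langle z',y\rangle$. Hence $z$ is nearest to $y$ in $M_0$.

*Step 2: choice of $M$ and $c$.* Take a stable set $M$ whose affine hull has the least possible dimension. It is not a single point $z$. Otherwise $z\in S$, and Lemma 5 gives $\langle z',z\rangle=\|z\|^2$ for all $z'\in\Omega$. Together with $\|z'\|\le\|z\|$, this forces $\Omega=\{z\}$.

By Lemma 1, the problem on $K=\operatorname{conv}M$ has a solution $q$. Let $M_q$ be the set of maximizers of $\langle\cdot,q\rangle$ on $M$. We claim that $M_q$ is stable.

Given $y\in C$, let $z_t\in M$ be nearest to $(1-t)q+ty$. Pseudomonotonicity gives $f(z_t,q)\le0$, so stability and (2) give $f(z_t,y)\ge0$. As in Step 1, a limit point $z$ of $z_t$ as $t\downarrow0$ lies in $M_q$, maximizes $\langle\cdot,y\rangle$ there, and satisfies $f(z,y)\ge0$. This proves the claim.

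By minimality of the dimension, $\langle\cdot,q\rangle$ is constant on $M$. So $q$ is equidistant from all points of $M$. At most one point of the affine hull of $M$ has this property. The problem on $K$ therefore has a unique solution, which we call $c$.

Now move the origin to $c$, and put $W=\operatorname{span}M$. The set $M$ again lies on a sphere about $0$. Stability and pseudomonotonicity give (iii) for $z\in M$. Every maximizer on $K$ is a convex combination of maximizers on $M$, so (iii) holds in general.

*Step 3: $0$ is an interior point of $K$ in $W$.* Suppose not. There is then a linear functional that is nonnegative on $K$ and positive at some $e\in K$.

Let $T$ be the closed convex cone generated by $K$, and put $h(\eta)=\max_{z\in K}\langle z,\eta\rangle$. The minimum $\kappa$ of $h$ over the unit vectors of $T$ is positive, because $h(\eta)\le0$ implies $\langle\cdot,\eta\rangle\le0$ on $T$. For $y\in K$ define
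$$\alpha(y)=(\|y\|-\kappa/2)_+,\qquad\beta(y)=(\kappa-\|y\|)_+,\qquad\eta(y)=y+(\kappa/2-\|y\|)_+\,e.$$
By the choice of $e$, we have $\eta(y)\in T\setminus\{0\}$.

Apply Lemma 1 on $K\times K$ to
$$F\big((y,z),(w,z')\big)=\alpha(y)f(y,w)+\beta(y)\langle y-z,w-y\rangle+\langle\eta(y),z-z'\rangle,$$
and let $(y,z)$ be a solution. Taking $w=y$ shows that $z$ maximizes $\langle\cdot,\eta(y)\rangle$ on $K$. Hence $\|z\|\ge\kappa$. Taking $w=z'=z$ gives
$$\beta(y)\|y-z\|^2\le\alpha(y)f(y,z)\le0.$$
The last inequality follows from (iii), since $\eta(y)=y$ whenever $\alpha(y)>0$.

If $\beta(y)>0$, then $y=z$ and $\|y\|<\kappa$, which is impossible. Thus $\beta(y)=0$ and $\alpha(y)>0$. Taking $z'=z$ now shows that $y\ne0$ solves the problem on $K$. This contradicts Step 2.

*Step 4: $0\in S$.* Let $P$ be the orthogonal projection onto $W$. By (iii), $f(y,z)\le0$ for all $y\in C\cap W^\perp$ and $z\in K$. In particular $f(0,\cdot)\le0$ on $K$. By Lemma 4, $f(0,\cdot)\ge0$ on $C\cap W^\perp$.

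Let $y\in C$. For small $t>0$, Step 3 shows that $k=-tPy/(1-t)$ belongs to $K$. Then $(1-t)k+ty\in C\cap W^\perp$, and (2) gives $f(0,y)\ge0$.

Finally, both $c$ and $p$ are solutions. By Lemma 5, $\|z-c\|^2-\|z-p\|^2$ is constant on $\Omega$. This proves (ii). □

In the next two lemmas we keep this notation, with $c=0$. Let $m$ be the common norm of the points of $M$. Choose $r>0$ so that $K$ contains the closed ball of radius $2r$ in $W$, and put $r_0=r^2/m\le r/2$.

**Lemma 10.** *Let $Z$ be a finite-dimensional compact convex set with $K\subset Z\subset C$. For each $k_0\in W$ with $\|k_0\|\le r_0$, there are $y\in Z$ and $g\in W$ such that*
$$Py=k_0,\qquad\langle g,k_0\rangle=0,\qquad f(y,w)\ge\langle g,w\rangle,\quad\forall\,w\in Z.$$

**Proof.** *Step 1: an operator on $W$.* On $U=\{k\in W:\|k\|\le r\}$ define
$$A_0(k)=\big\{g\in W:\ \exists\,y\in Z\text{ with }Py=k\text{ and }f(y,w)\ge\langle g,w-k\rangle\ \ \forall\,w\in Z\big\}.$$

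This set is nonempty. Indeed, Lemma 1 gives a solution $y$ of the problem on $Z\cap P^{-1}(k)$. The function
$$l\mapsto\min\{f(y,w):w\in Z,\ Pw=l\}$$
is finite and convex on $PZ$, and it vanishes at the interior point $k$. Any of its subgradients at $k$ belongs to $A_0(k)$.

Choose a finite set $F\subset K$ whose convex hull contains the ball of radius $3r/2$ in $W$. Every $g\in A_0(k)$ satisfies

$$\frac r2\|g\|\le\max_{w\in F}\,\max_{y\in Z}f(y,w)<\infty. \tag{11}$$

By compactness of $Z$ and Assumption 1(b), $A_0$ has closed graph. By Carathéodory's theorem, so does $A=\operatorname{conv}A_0$.

For $g\in A(k)$ and $g'\in A(k')$ we have

$$\langle g,k\rangle\ge0, \tag{12}$$

$$\langle g,z-k\rangle\le0\quad\text{whenever }z\text{ maximizes }\langle\cdot,k\rangle\text{ on }K, \tag{13}$$

$$\langle g,k'-k\rangle\ge0\quad\Longrightarrow\quad\langle g',k'-k\rangle\ge0. \tag{14}$$

For $A_0$, these follow from $f(y,0)\le0$, from Lemma 9(iii), and from pseudomonotonicity, respectively. The first two pass directly to convex hulls. So does (14), because its hypothesis holds for at least one term of a convex combination representing $g$.

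*Step 2: a bounded reversed trajectory.* By Lemma 2, choose a curve with
$$k'(t)\in A(k(t)),\qquad k(0)=k_0.$$
The sign here is opposite to that of a descent method.

Put $\psi(k)=h(k)-\frac12\|k\|^2$, where $h$ is the support function of $K$. On $U$ we have $\frac32r\|k\|\le\psi(k)\le m\|k\|$. For almost every $t$ and any maximizer $z$ of $\langle\cdot,k(t)\rangle$ on $K$, inequality (13) gives
$$\frac{d}{dt}\psi(k(t))=\langle z-k(t),k'(t)\rangle\le0.$$
Hence $\frac32r\|k(t)\|\le mr_0=r^2$. The curve stays in the ball of radius $2r/3$ and exists for all $t\ge0$.

By (12), $\|k(t)\|$ is nondecreasing. The set $\Lambda$ of limit points of $k(t)$ as $t\to\infty$ is therefore a nonempty compact subset of the sphere of radius $\lim\|k(t)\|$.

*Step 3: the trajectory starts in its own limit set.* Let $l\in U$, and let $\zeta\in\Lambda$ be nearest to $l$. We claim that $\langle g,l-\zeta\rangle\ge0$ for some $g\in A(\zeta)$.

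Suppose not. Since $A$ is bounded and has closed graph, there are $\delta>0$ and a neighbourhood $O$ of $\zeta$ such that
$$\frac{d}{dt}\|k(t)-l\|^2\ge\delta\quad\text{for almost every }t\text{ with }k(t)\in O.$$
Take $t_j\to\infty$ with $k(t_j)\to\zeta$. The speed is bounded, so for some fixed $\tau>0$ and all large $j$ the curve lies in $O$ on $[t_j-\tau,t_j]$. Thus
$$\|k(t_j-\tau)-l\|^2\le\|k(t_j)-l\|^2-\delta\tau.$$
A limit point of $k(t_j-\tau)$ belongs to $\Lambda$ and is closer to $l$ than $\zeta$ is. This contradiction proves the claim.

Apply the claim with $l=k(t)$. By (14), for almost every $t$,
$$\frac{d}{dt}\operatorname{dist}(k(t),\Lambda)^2=2\langle k(t)-\zeta,k'(t)\rangle\ge0.$$
This distance also tends to zero, so it vanishes identically. Therefore $\|k(t)\|$ is constant, and $\langle k'(t),k(t)\rangle=0$ almost everywhere.

Letting $t\downarrow0$ through such times gives $g\in A(k_0)$ with $\langle g,k_0\rangle=0$. By (12), some element of $A_0(k_0)$ has the same property. □

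**Lemma 11.** *There are an invertible skew-symmetric operator $B$ on $W$ and numbers $\rho(k)>0$ such that*

$$f(k,w)\ge\rho(k)\langle Bk,w\rangle,\quad\forall\,w\in C,\ \ \forall\,k\in W\text{ with }0<\|k\|\le r_0. \tag{15}$$

**Proof.** Fix such a $k$. For $Z$ as in Lemma 10, let
$$\Gamma_Z=\{g\in W:\langle g,k\rangle=0,\ f(k,w)\ge\langle g,w\rangle\ \ \forall\,w\in Z\}.$$
We first show that $\Gamma_Z\ne\emptyset$.

Apply Lemma 10 to $Z_\varepsilon=\{w\in Z:\|w-Pw\|\le\varepsilon\}$, obtaining $y_\varepsilon$ and $g_\varepsilon$. The convex function $f(y_\varepsilon,\cdot)-\langle g_\varepsilon,\cdot\rangle$ is nonnegative on $Z_\varepsilon$, and it is nonpositive at $0\in S$. Since $Z_\varepsilon$ is a neighbourhood of $0$ relative to $Z$, this function is nonnegative on all of $Z$.

As $\varepsilon\downarrow0$, we have $y_\varepsilon\to k$, and $g_\varepsilon$ stays bounded by (11). By Assumption 1(b), any limit point of $g_\varepsilon$ lies in $\Gamma_Z$.

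The sets $\Gamma_Z$ are compact by (11). They have the finite intersection property, since the convex hull of finitely many sets $Z$ is another such set. Choose $g(k)$ in their intersection. Then
$$f(k,w)\ge\langle g(k),w\rangle,\quad\forall\,w\in C.$$
Moreover $g(k)\ne0$, because $0$ is the only solution on $K$. Pseudomonotonicity now gives the hypothesis of Lemma 6, which yields (15). □

**Theorem 1.** *Let Assumption 1 hold. Let $\{x_n\}$ be an admissible sequence whose weak cluster set $\Omega$ is finite-dimensional. Then exactly one of the following holds.*

*(i) The sequence converges weakly.*

*(ii) There are $c\in S$, a subspace $W$ of finite even dimension, an invertible skew-symmetric operator $B$ on $W$, a vector $a\in W\setminus\{0\}$, and nondecreasing times $t_n\to\infty$ with $\sum(t_{n+1}-t_n)^2<\infty$, such that*

$$x_n-c-e^{-t_nB}a\rightharpoonup0. \tag{16}$$

*In case (ii), $\Omega$ is the flat torus $c+\overline{\{e^{tB}a:t\in\mathbb R\}}$ and contains no solution. Moreover, $f$ has a vortex at $c$, and for all sufficiently small $k,l\in W$,*

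$$\operatorname{sign}f(c+k,c+l)=\operatorname{sign}\langle Bk,l\rangle. \tag{17}$$

*Under the Lipschitz-type condition and (8), the theorem applies to each of the sequences $u_n,v_n,w_n$ of Algorithm 1.*

**Proof.** Suppose that (i) fails, so that $\Omega$ is not a point. Apply Lemmas 9 and 11, and translate so that $c=0$. Take $e_n$ from Lemma 5 with $p=0$. Put
$$\xi_n=Px_n,\qquad d_n=\xi_n-\xi_{n+1}.$$

Let $k\in W$ satisfy $\|k\|\le r_0$ and $\langle k,BPv_n\rangle\le0$. Then (15) gives $f(k,v_n)\ge0$, and (6) gives $\langle d_n,k\rangle\le e_n$. These vectors $k$ fill the part of the polar cone of the ray $\mathbb R_+BPv_n$ that lies within radius $r_0$. Projecting $d_n$ onto this ray therefore gives

$$d_n=\tau_nBPv_n+\zeta_n,\qquad\tau_n\ge0,\qquad\|\zeta_n\|\le e_n/r_0,\qquad\tau_n\|BPv_n\|\le\|d_n\|. \tag{18}$$

Since $B$ is skew-symmetric,
$$\|\xi_{n+1}\|^2-\|\xi_n\|^2=-2\langle\zeta_n,Pv_n\rangle-2\langle d_n,\xi_n-Pv_n\rangle+\|d_n\|^2.$$
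The right side is absolutely summable by (4) and (18). Hence $\|\xi_n\|$ converges. Its limit is $m$, because $M\subset\Omega\cap W$ and $P$ has finite rank.

Every $z\in\Omega$ thus satisfies $\|Pz\|=m$. Lemma 9(ii) gives $\|z\|\le m$, so $z\in W$. We conclude that $x_n-\xi_n\rightharpoonup0$.

Since $B$ is invertible and $\|Pv_n\|\to m>0$, (18) implies $\sum\tau_n^2<\infty$. The vectors
$$\xi_{n+1}-e^{-\tau_nB}\xi_n=(I-\tau_nB-e^{-\tau_nB})\xi_n+\tau_nB(\xi_n-Pv_n)-\zeta_n$$
are therefore absolutely summable. Put $t_n=\sum_{j<n}\tau_j$. As $e^{tB}$ is orthogonal, $e^{t_nB}\xi_n$ converges to a vector $a$ of norm $m$. This proves (16).

The sequence does not converge weakly, so $t_n\to\infty$. Also $t_{n+1}-t_n\to0$, and orbits of $e^{tB}$ are recurrent. Hence $\Omega$ is the closure of the whole orbit of $a$. This is an orbit of a compact connected abelian group of rotations, and so it is a flat torus. It is not a point because $Ba\ne0$, which also shows that (i) and (ii) exclude each other.

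By (15), every $p\in S$ satisfies $\langle Bk,p\rangle\le0$ for all small $k\in W$. Thus $S\subset W^\perp$ and $S\cap\Omega=\emptyset$. Applying (15) to both $(k,l)$ and $(l,k)$, together with pseudomonotonicity and $0\in S$, gives (17).

Restricting (15) to a two-dimensional invariant subspace of $B$ gives a vortex. The last assertion follows from Lemma 7. □

To identify the limit in case (i), we use the following condition in the norm topology:

$$f(u',v)\to f(u,v)\ \text{ as }u'\to u\text{ in }C,\ \text{ uniformly for }v\text{ in bounded subsets of }C. \tag{19}$$

It holds for $f(u,v)=\langle G(u),v-u\rangle$ whenever $G$ is continuous.

**Lemma 12.** *Let $\{x_n\}$ be admissible with $\sum\alpha_n=\infty$, and let $x_n\rightharpoonup z$. If (19) holds or $\dim\mathbb E<\infty$, then $z\in S$.*

**Proof.** Suppose that $z\notin S$. By Lemma 4 there is $y\in C$ with $f(y,z)>0$. Pseudomonotonicity gives $f(z,y)<0$.

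We first show that $x_n\to z$ in norm. This is clear in finite dimensions, so assume (19). By Lemma 5, $R^2=\lim\|x_n-z\|^2$ exists. Also $\liminf f(y,v_n)>0$. Hence there are $t\in(0,1)$ and $N$ such that $y_j=(1-t)y+tv_j$ satisfies $f(y_j,v_n)>0$ for all $j,n\ge N$. By (3),
$$\|x_n-y_j\|^2\le\|x_j-y_j\|^2+\sum_{i\ge j}\varepsilon_i,\qquad n\ge j\ge N.$$
Letting $n\to\infty$ gives
$$2\langle x_j-z,y_j-z\rangle\le\|x_j-z\|^2-R^2+\sum_{i\ge j}\varepsilon_i.$$
Letting $j\to\infty$ gives $2tR^2\le0$, as required.

Now $\limsup f(v_n,y)\le f(z,y)<0$. Summing (3) contradicts $\sum\alpha_n=\infty$. □

**Corollary 1.** *Let Assumption 1 and (19) hold, and let $\{x_n\}$ be admissible with $\sum\alpha_n=\infty$. Then $x_n$ converges weakly to a solution in each of the following cases:*

*(i) $\Omega$ is finite-dimensional and $f$ has no vortex;*

*(ii) $\Omega$ is compact in norm and $f$ has the cutting plane property.*

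**Proof.** By Lemma 12, it suffices to show that $\Omega$ is a point. In case (i), this follows from Theorem 1.

In case (ii), suppose otherwise. Take $p\in S$, a farthest point $z\in\Omega$ from $p$, and $y=(p+z)/2$. Lemma 8 gives $f(y,z)\le0$, so $f(y,p)\ge0$ by (2). Hence $f(y,p)=0$ and $y\in S$. By Lemma 5, $\langle\cdot,y-p\rangle$ is constant on $\Omega$. But $z$ is its unique maximizer there, a contradiction. □

**Remark 1.** The set $\Omega$ is finite-dimensional as soon as $\Omega\subset S+F$ for some finite-dimensional subspace $F$. Indeed, Lemma 5 gives $\Omega-\Omega\subset(S-S)^\perp$, so $\Omega-\Omega$ lies in the projection of $F$ onto $(S-S)^\perp$. It is thus enough to know that weak cluster points solve the problem modulo finitely many directions.

## 4. Applications to Variational Inequalities and the Subgradient Method

For $f(u,v)=\langle G(u),v-u\rangle$, Algorithm 1 becomes
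$$v_n=P_C\big(w_n-\lambda_nG(v_{n-1})\big),\qquad u_{n+1}=P_{E_n}\big(w_n-\mu\lambda_nG(v_n)\big).$$

**Corollary 2.** *Let $G$ be $L$-Lipschitz on $\mathbb E$ and pseudomonotone on $C$, with $S\ne\emptyset$. Assume (8) with $c_1=c_2=L/2$, and assume $\sum\lambda_n=\infty$. If the weak cluster set of $\{u_n\}$ is finite-dimensional, then either $u_n$ converges weakly to a solution, or it satisfies (16). In the latter case,*
$$\rho(k)Bk\in G(c+k)+N_C(c+k)$$
*for all small nonzero $k\in W$, with $\rho(k)>0$.*

**Proof.** Apply Theorem 1 and Lemma 12. The inclusion is a restatement of (15). □

Next let $\mathbb E=\mathbb R^d$. The projected subgradient method [11] starts from $x_0\in C$ and computes

$$x_{n+1}=P_C\Big(x_n-\frac{\beta_n}{\max\{1,\|g_n\|\}}\,g_n\Big),\qquad g_n\in\partial_2f(x_n,x_n), \tag{20}$$

where $\beta_n>0$, $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. No Lipschitz-type condition is imposed.

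**Corollary 3.** *Let Assumption 1 hold in $\mathbb R^d$, and let $\partial_2f(x,x)$ be bounded on bounded subsets of $C$. Every sequence (20) either converges to a solution or satisfies (16) in norm. Moreover, the following are equivalent.*

*(i) The bifunction has no vortex.*

*(ii) Every sequence (20) converges to a solution.*

*(iii) Every sequence (20) that starts in some fixed open neighbourhood of $S$ converges to a solution.*

**Proof.** Nonexpansiveness of $P_C$ gives (3) and (4) with
$$v_n=x_n,\qquad\alpha_n=\frac{2\beta_n}{\max\{1,\|g_n\|\}},\qquad\varepsilon_n=\beta_n^2.$$
The iterates are bounded, so $\sum\alpha_n=\infty$. Theorem 1 and Lemma 12 give the first assertion and (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

Suppose that there is a vortex. Let $T\subset c+\Pi$ be a circle about $c$ of radius $s\le r_0$, small enough to lie in the neighbourhood in (iii). Start on $T$, with $\sum\beta_n^2\le s^2/4$.

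A point $c+k\in T$ nearest to $x_n$ satisfies $\langle Jk,x_n-c\rangle=0$. By (5) and pseudomonotonicity, $f(x_n,c+k)\le0$. Hence
$$\operatorname{dist}(x_{n+1},T)^2\le\operatorname{dist}(x_n,T)^2+\beta_n^2.$$
The iterates stay within $s/2$ of $T$. Since $S\subset c+\Pi^\perp$, they stay at least $s/2$ away from $S$. So (iii) fails. □

In particular, for $d\le3$ the cluster set of (20) is either a single solution or a round circle centred at a solution.

## 5. Examples and Sharpness

We now show that every torus in Theorem 1 occurs for Algorithm 1, even with a constant stepsize. We multiply a skew-symmetric operator by a positive function that tends to zero along a noncompact orbit. The extragradient correction then produces only a finite total amount of damping. The estimate uses the positive commutator method [19].

**Theorem 2.** *Let $B$ be an invertible skew-symmetric operator on a Euclidean space $W$, let $a\in W\setminus\{0\}$, and let $L>0$. Fix parameters with*
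$$0\le\theta_n\le\tfrac13,\qquad0<\mu\le1,\qquad0<\lambda\le\lambda_n\le\sigma.$$
*There is an $L$-Lipschitz pseudomonotone operator $G$ on $C=\mathbb E=W\oplus\ell^2$, with $S=\{0\}$, for which Algorithm 1 started from $u_{-1}=u_0=v_{-1}=u$ has the following properties.*

*(i) For all $u$ in a nonempty open set, the iterates do not converge weakly, and no weak cluster point is a solution.*

*(ii) For some $u$, the weak cluster set is exactly $\overline{\{e^{tB}a:t\in\mathbb R\}}\times\{0\}$.*

**Proof.** By rescaling $B$ and replacing $G(x)$ by $sG(x/s)$, we may assume that $\|B\|\le1$ and $\|a\|=\frac12$. Write $x=(x',x'')\in W\oplus\ell^2$.

*Step 1: the operator.* Let $V$ be the right shift on $\ell^2$, with coordinates indexed from $0$. Put $X=(V+V^*)/2$ and $Y=(V-V^*)/2$. Then $Y$ is skew-symmetric, and $\langle Xb,Yb\rangle=b_0^2/4$. Define
$$Q=\sum_{j\ge0}2^{-j-1}(Y^j)^*XY^j,\qquad q(b)=\langle Qb,Yb\rangle=\sum_{j\ge0}2^{-j-3}(Y^jb)_0^2.$$
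The operator $Q$ is self-adjoint, $\|Q\|\le1$, and $q(b)\le\|b\|^2/4$.

The coordinate $(Y^jb)_0$ equals $\pm2^{-j}b_j$ plus a combination of earlier coordinates. Therefore $q(b)>0$ for $b\ne0$, and a bounded sequence on which $q$ tends to zero converges weakly to zero. In particular, $Y$ is injective.

Put $A=B\oplus Y$ and
$$\rho(x)=\big(q(x'')+(1-\|x''\|)_+\big)\min\{1,25/\|x\|^2\},\qquad G(x)=\delta\rho(x)Ax,$$
where the minimum is $1$ at $x=0$ and $\delta>0$ will be small. We have $0<\rho<8$, and the local Lipschitz constant of $\rho$ is $O(1/(1+\|x\|))$. So $G$ is $L$-Lipschitz for small $\delta$.

As a positive multiple of an injective skew-symmetric operator, $G$ is pseudomonotone and vanishes only at $0$. On the region
$$\mathcal R=\{x:\|x''\|\ge1,\ \|x\|\le5\}$$
we have $\rho(x)=q(x'')$.

*Step 2: the total damping is small.* Let $\|u'\|\le1$ and $2\le\|u''\|\le3$. Put $\gamma_n=\delta\rho(v_n)\le8\delta$. Here $E_n=\mathbb E$, and (9) reads
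$$x_0=u,\qquad x_{n+1}=x_n-\tau_nAv_n,\qquad\mu\lambda\gamma_n\le\tau_n\le2\sigma\gamma_n.$$
All implied constants below depend only on $\lambda,\sigma,\mu$.

We prove by induction that $v_n\in\mathcal R$. Suppose that this holds for $-1\le n<N$, and put $\Gamma=\sum_{n=-1}^{N-1}\gamma_n^2$. With $D_n=\|u_n-u_{n-1}\|$ we have $D_0=0$ and
$$D_{n+1}\le\tfrac13D_n+5\sigma\gamma_n\quad(0\le n<N),\qquad\|v_n-x_n\|\le D_n+5\sigma\gamma_{n-1}\quad(0\le n\le N).$$
Consequently,

$$\max_{0\le n\le N}\|v_n-x_n\|=O(\delta),\qquad\sum_{n=0}^N\|v_n-x_n\|^2=O(\Gamma). \tag{21}$$

For small $\delta$, this and the recursion give $\|x_n\|\le7$ for $n\le N$.

Let $\Phi_n=\langle Qx_n'',x_n''\rangle$. For $0\le n<N$,
$$\Phi_{n+1}-\Phi_n\le-2\tau_nq(v_n'')+10\tau_n\|x_n-v_n\|+25\tau_n^2.$$
Since $\tau_nq(v_n'')\ge\mu\lambda\gamma_n^2/\delta$, summing gives $\Gamma\le64\delta^2+O(\delta)(1+\Gamma)$. For small $\delta$ we obtain $\Gamma=O(\delta)$, uniformly in $N$.

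Put $t_n=\sum_{j=0}^{n-1}\tau_j$. We have
$$\|x_{n+1}-e^{-\tau_nA}x_n\|\le\tau_n\|x_n-v_n\|+\tfrac12\tau_n^2\|x_n\|.$$
Together with (21), this yields

$$\sum_{n=0}^{N-1}\big\|e^{t_{n+1}A}x_{n+1}-e^{t_nA}x_n\big\|=O(\delta). \tag{22}$$

Thus $v_N$ is within $O(\delta)$ of $e^{-t_NA}u$. The group preserves the norms of both components. So $v_N\in\mathcal R$ for small $\delta$, which completes the induction.

*Step 3: the cluster set.* By (22), $e^{t_nA}x_n$ converges to a point $\xi$. For small $\delta$ we have $\|\xi-u\|\le\frac12$. Since $\gamma_n\to0$, we get $q(v_n'')\to0$ and hence $x_n''\rightharpoonup0$.

If $t_n$ were bounded, $x_n''$ would converge in norm to a nonzero vector. Therefore $t_n\to\infty$. Since also $\tau_n\to0$ and $\|u_n-x_n\|\to0$, the weak cluster set of the iterates is
$$\overline{\{e^{tB}\xi':t\in\mathbb R\}}\times\{0\}.$$
If $\|u'\|>\frac12$, then $\xi'\ne0$. This proves (i).

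For (ii), fix $u''$. All $v_n$ lie in $\mathcal R$, so the second components of the iterates and the numbers $\gamma_n$ do not depend on $u'$. The first components obey a linear recursion. Thus $\xi'=\mathcal Lu'$ for a linear map with $\|\mathcal L-I\|\le\frac12$. The vector $u'=\mathcal L^{-1}a$ has norm at most $1$ and gives the required torus. □

**Example 1.** Pseudomonotonicity cannot be replaced by the Minty inequality in Theorem 1. Let $F$ be any Lipschitz tangent field on the unit sphere of $\mathbb R^d$. Put $G(x)=-\|x\|F(x/\|x\|)$ and $G(0)=0$, and let $C$ be the unit ball. Then $\langle G(y),0-y\rangle=0$ for every $y$.

Sample any trajectory of $F$ with time steps satisfying $\sum\tau_n=\infty$ and $\sum\tau_n^2<\infty$. The samples satisfy $x_{n+1}=x_n-\tau_nG(x_n)+O(\tau_n^2)$, so they are admissible. Their cluster set is the limit set of the trajectory, which can be, for instance, a nonplanar closed curve in $\mathbb R^3$.

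**Example 2.** Having no vortex is strictly weaker than the cutting plane property. Take $C=\mathbb R^2_+$ and $G(x)=(-x_2,x_1)$. Then $S=\mathbb R_+\times\{0\}$ and $f(y,0)=0$ for all $y\in C$, so the cutting plane property fails. No disc centred at a solution lies in $C$, so there is no vortex. Corollary 3 gives convergence of (20) from every starting point.

## 6. Conclusions

Under Assumption 1, an admissible sequence with a finite-dimensional weak cluster set can fail to converge weakly in only one way: it follows a linear rotation about a solution. Every such torus occurs for the inertial Popov method on a Lipschitz pseudomonotone problem in Hilbert space. The removal of weak continuity carried out in [8] for monotone operators therefore does not extend to pseudomonotone ones. In $\mathbb R^d$, with locally bounded subgradients, the absence of a planar vortex is exactly the condition for global convergence of the subgradient method.

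We have not classified infinite-dimensional cluster sets. We also do not know whether the cutting plane property gives weak convergence when the cluster set is not compact in norm.
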